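# On the limit law of the maximal deviation of multivariate probability density estimates

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the maximal deviation from its mean of a kernel or wavelet estimate, with window width $h$, of a density on $\mathbb R^d$. Let $m_n$ be a median of $D_n$. It is shown that

$$\Pr\{2d\log(1/h)\,(D_n/m_n-1)\le x\}\to 2^{-e^{-x}}$$

for every bounded density, whenever $h\to0$ and $nh^d/\log(1/h)\to\infty$. The kernel must satisfy a weak decay condition and conditions of entropy type. For bounded, compactly supported convolution kernels and uniformly continuous densities, the entropy conditions can be dropped: the first-order law for $D_n$ by itself implies the limit law. Under further stated conditions, Gumbel limits are obtained with the bias included and when $nh^d/\log(1/h)$ has a finite positive limit, and smoothed bootstrap bands are shown to be asymptotically exact. No Gaussian approximation is used.

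## 1. Introduction and summary of results

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$ whose essential supremum $M$ is finite. Let $\delta(x,y)$ be a measurable kernel with $\delta(x+z,y+z)=\delta(x,y)$ for $z\in\mathbb Z^d$. The main examples are convolution kernels $\delta(x-y)$ and wavelet kernels $\sum_z\phi(x-z)\phi(y-z)$.

Given window widths $h=h(n)\to0$, put

$$N=nh^d,\qquad L=d\log(1/h),$$

$$f_n(x)=N^{-1}\sum_{i=1}^n\delta(x/h,X_i/h),\qquad D_n=\sup_x|f_n(x)-\mathbb Ef_n(x)|,$$

and let $m_n$ be a median of $D_n$. To ensure measurability, suprema are taken over those $x$ for which $x/h$ has rational coordinates.

Let $\mathcal G$ be the class of functions $\delta(x,\cdot)$ with $x$ a rational point of $[0,1)^d$. Put $\sigma^2=M\sup_{\mathcal G}\int g^2$, and assume $\sigma>0$. The cube $z+[0,1)^d$ is called *cell $z$*, and $|z|$ is the maximum norm. Write $a_z$ for the supremum of $|g(y)|$ over $g\in\mathcal G$ and $y$ in cell $z$. *Conditions* (1) are the following.

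- (i) The $a_z$ are finite, and $\sum_{|z|>r}a_z^2=o\{(\log r)^{-2}\}$ as $r\to\infty$.
- (ii) $\mathcal G$ is totally bounded in $L^2(\mathbb R^d)$.
- (iii) There is a constant $C$ such that $\mathbb E\sup_{\mathcal G}|\int g\,d(\Pi-\nu)|\le C\lambda^{1/2}$ whenever $\lambda\ge1$ and $\Pi$ is a Poisson process whose intensity $\nu$ is finite and has density at most $\lambda$.

For a convolution kernel, (i) and (ii) hold if $|\delta(x)|\le C(1+|x|)^{-\alpha}$ with $\alpha>d/2$. Given (i), Lemma 1 shows that (ii) and (iii) hold under the kernel conditions of Silverman [17], and for Vapnik–Chervonenkis classes. Conditions (1) also hold for every compactly supported Hölder continuous $\phi$ and for the histogram, and hence for all Daubechies wavelets.

Except in Theorem D, the only further condition on the window width is

$$N/L\to\infty. \tag{2}$$

Silverman [17] found the first-order behaviour of the maximum of the Gaussian process having the covariance of $f_n$, for any uniformly continuous $f$. The corresponding statement for the estimate is

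$$(N/2L)^{1/2}D_n\xrightarrow{p}\sigma . \tag{3}$$

Laws of this kind were established by Stute [18], Giné and Guillou [9] and Mason [13]. Condition (2) says just that the rate in (3) tends to zero.

Limit distributions have required much stronger hypotheses. Bickel and Rosenblatt [1], Rosenblatt [15] and Rio [14] obtained Gumbel limits for the deviation divided by $f^{1/2}$, and Giné, Koltchinskii and Sakhanenko [10] treated other weights. These authors pass to a Gaussian process, and use quantitative smoothness of $f$ together with a power expansion of the covariance at the origin. Particular wavelets were treated by Giné and Nickl [11] and by Bull [3], whose hypothesis is checked numerically for each wavelet. Chernozhukov, Chetverikov and Kato [5] constructed confidence bands that avoid the need for a limit law, again by Gaussian approximation; see also [6].

Gaussian approximation cannot cover the whole range (2). For the histogram of a uniform sample, where the Gumbel law is classical [12], Cramér's correction changes the logarithm of the relevant tail probability by a term of order $L^{3/2}N^{-1/2}$.

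We show that the limit law holds in the same generality as the first-order law. Let $\Gamma$ have the Gumbel distribution with median zero, so that $\Pr(\Gamma\le x)=2^{-e^{-x}}$.

**Theorem A.** *Suppose $f$ is bounded and conditions (1) and (2) hold. Then (3) holds, and*

$$2L\,(D_n/m_n-1)\xrightarrow{d}\Gamma. \tag{4}$$

**Theorem B.** *Suppose $f$ is uniformly continuous, (2) holds, and $\delta$ is any bounded measurable convolution kernel of compact support. Then (3) implies (4).*

**Theorem C.** *Suppose $f$ is bounded and continuous, $\delta$ is a convolution kernel, and (1) and (2) hold. Let $I$ be a compact $d$-dimensional interval with non-empty interior, and let $w$ be positive and continuous on $I$. Suppose that*

$$(N/L)^{1/2}(\mathbb Ef_n-f)\to\beta\quad\text{uniformly on }I,$$

*with $\beta$ continuous. Put $\sigma(x)=w(x)\{f(x)\int\delta^2\}^{1/2}$. Suppose $\sigma(x)$ has the same value $\sigma_*>0$ at all points of $I$ which maximize $2^{1/2}\sigma(x)+w(x)|\beta(x)|$. If $D_n'=\sup_Iw|f_n-f|$ has median $m_n'$, then*

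$$(2NL)^{1/2}(D_n'-m_n')/\sigma_*\xrightarrow{d}\Gamma .$$

**Theorem D.** *Suppose $f$ is bounded and $N/L\to\kappa\in(0,\infty)$. Let $\delta\ge0$ be a convolution kernel satisfying (1). Suppose $\delta$ is non-lattice, in the sense that there is no $c>0$ with $\delta\in c\mathbb Z$ almost everywhere. Let $\theta$ be the positive root of*

$$\kappa M\int\{1+(\theta\delta-1)e^{\theta\delta}\}=1 .$$

*Then $m_n\to M\int\delta(e^{\theta\delta}-1)$ and $\theta N(D_n-m_n)\xrightarrow{d}\Gamma$.*

**Theorem E.** *Suppose $f$ is uniformly continuous and (1) and (2) hold. Let $\tilde f_n$ be a probability density computed from the data, with $L\,\|\tilde f_n-f\|_\infty\xrightarrow{p}0$. For $0<\alpha<1$, let $q_n$ be the $(1-\alpha)$-quantile that $D_n$ would have if the true density were $\tilde f_n$. Then $\Pr(D_n\le q_n)\to1-\alpha$.*

*Notes.* Theorem C includes the rate-optimal window width. Its condition on the bias holds if $f$ is twice continuously differentiable, $\delta$ is a symmetric density of compact support, and $h\sim c(n^{-1}\log n)^{1/(d+4)}$. Its condition on $\sigma(x)$ is automatic if $f>0$ on $I$ and $w=f^{-1/2}$.

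In Theorem E, a histogram with cells of side $n^{-1/(2d)}$ can serve as $\tilde f_n$ whenever the modulus of continuity of $f$ is $o\{1/\log(1/u)\}$.

The centring is by the median. No closed form for it and no rate of convergence are claimed, but Theorem E shows how it may be estimated. The decay condition (i) is not implied by the conditions of [17], although it admits some kernels which are not integrable.

The proof compares tail probabilities without evaluating them. Adding and deleting about $(N/L)^{1/2}$ observations near a high peak changes its height on the scale of the limit law, and first-order information determines the likelihood ratio of this change. Changes of measure weighted over the possible positions of a peak were used by Siegmund and Yakir [16]. The identification of an extremal limit from its response to a small perturbation appears in Biskup and Louidor [2]. For the window widths of Theorem D, first-order results are in Deheuvels and Mason [8], and Chan [4] treats Poisson moving sums over windows.

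## 2. Proofs of Theorems

After multiplying $\delta$ by a constant we may suppose that $a_z\le1$. Throughout, $L\to\infty$ and $L=O(N)$. Put $s=(NL)^{1/2}$, so that $s=O(N)$. The letters $C,c$ denote positive constants, and $\asymp$ denotes equality up to such constants. Until the Proposition below has been proved, $f$ may depend on $n$, provided it is uniformly bounded.

Put $Y_i=X_i/h$ and $\mu(dy)=Nf(hy)\,dy$. The total mass of $\mu$ is $n=Ne^L$. Let $\Pi$ consist of $Y_1,\dots,Y_{n'}$, where $n'$ is an independent Poisson variable with mean $n$. Then $\Pi$ is a Poisson process with intensity $\mu$. Write $\Pi(g)$ and $\mu(g)$ for integrals, and put

$$W=\Pi-\mu,\qquad V_z=\sup_{g\in\mathcal G}|W\{g(\cdot-z)\}|.$$

Let $G_z$ be the function equal to $a_{z'-z}$ on cell $z'$. Then

$$\mu(G_z^2)\le CN,\qquad \sum_z\mu(G_z^2)\le CNe^L. \tag{5}$$

By (i) we can fix integers $R=R_n\to\infty$ such that

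$$\log R=o(L),\qquad \sum_{|z|>R}a_z^2=o(L^{-2}). \tag{6}$$

We say that $F=o(s)$ *overwhelmingly* if $\Pr(|F|>\epsilon_ns)\le e^{-2L}$ for large $n$, where $\epsilon_n\to0$ is non-random and is the same for all the variables $F$ under discussion. Other orders of magnitude are treated likewise. With probability tending to one, such a bound holds simultaneously for any $e^{L+o(L)}$ variables.

**Lemma 1.** *Suppose (i) holds. Each of the following implies (ii) and (iii).*

*(a) There is a non-decreasing $\gamma$, with $\gamma(0+)=0$ and $\int_0^1\{\log(1/u)\}^{1/2}d\gamma(u)<\infty$, such that for $|x-x'|\le u$*

$$\|\delta(x,\cdot)-\delta(x',\cdot)\|_2\le\gamma(u),\qquad \|\delta(x,\cdot)-\delta(x',\cdot)\|_\infty\le\gamma(u)^2 .$$

*(b) $\mathcal G$ has a finite uniform entropy integral relative to a square integrable envelope.*

*Proof.* In case (a), (ii) is clear. For (iii), chain along grids of mesh $u_k=2^{-2^k}$. By Bernstein's inequality the $k$th stage contributes at most

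$$C\{\lambda^{1/2}2^{k/2}\gamma(u_k)+2^k\gamma(u_k)^2\}$$

to the expectation. The integral condition makes $2^{k/2}\gamma(u_k)$ summable, and therefore also its square.

In case (b), $\mathcal G$ is totally bounded in $L^2$ of each cube, and the envelope controls the remainder. For (iii), condition on the number of points and apply Theorem 2.14.1 of [20]. The fluctuation of that number adds at most $\sup_{\mathcal G}\nu(g^2)^{1/2}$. ∎

An integrable convolution kernel with modulus of continuity $w_\delta$ satisfies the two inequalities in (a) with $\gamma=Cw_\delta^{1/2}$. The integral condition is then that of [17].

The next lemma records two published inequalities.

**Lemma 2.** *(a) Let $F=\sup_{\psi\in\mathcal H}W(\psi)$, where $\mathcal H$ is a countable class of functions bounded by 4. If $v\ge\sup\mu(\psi^2)+\mathbb E\sup|W(\psi)|$, then*

$$\Pr(|F-\mathbb EF|>y)\le C(1+y/v)^{-y/C}. \tag{7}$$

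*(b) Let $F$ be a function of $\Pi$ which changes by at most $H(x)\le1$ when a point is added at $x$. If $v\ge\mu(H^2)$, then*

$$\Pr(F-\mathbb EF>y)\le(1+y/v)^{-y/2}. \tag{8}$$

*In either case, if $v=o(N)$ then $F-\mathbb EF=o(s)$ overwhelmingly.*

*Proof.* Inequality (7) is Talagrand's [19, Theorem 1.4], with the usual contraction bound on its variance term. It passes to Poisson processes because they are limits in total variation of binomial processes, and the suprema are uniformly integrable. Inequality (8) is Wu's [21], and it applies also to $-F$.

For the last assertion take $y=\epsilon s$ and put $r=s/N=O(1)$. Then

$$y\log(1+y/v)=\epsilon L\,r^{-1}\log(1+\epsilon rN/v).$$

The coefficient of $L$ tends to infinity, since $r^{-1}\log(1+rB)$ is decreasing in $r$. Now let $\epsilon$ tend to zero slowly. ∎

All five theorems concern suprema of the following form. For each $n$, let $T$ be a countable set. To each $t\in T$ are attached a cell $z_t$, a function $g_t=\alpha g(\cdot-z_t)$ with $g\in\mathcal G$ and $|\alpha|\le1$, and a number $b_t$, where $\sup_Tb_t<\infty$. Put

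$$Z(t)=W(g_t)+b_t,\qquad S=\sup_TZ(t).$$

Let $S^{(k)}$ be the value of $S$ when $\Pi$ is replaced by $Y_1,\dots,Y_k$, with $\mu$ unchanged.

**Lemma 3.** *Under (i), $S^{(n)}-S=o_p\{(N/L)^{1/2}\}$.*

*Proof.* It is enough to compare $S^{(k)}$ and $S^{(k')}$ for non-random $k<k'$, both equal to $n+O(n^{1/2})$. Let $n_z$ be the number of $Y_1,\dots,Y_{k'}$ in cell $z$. Then $\mathbb E\sum_zn_z^r\le CN^re^L$ for $r=2,4$.

Put $B=\sup_z\sum_{i\le k'}G_z(Y_i)$. Separating the cells within distance $R$ of $z$ from the others, and using (6) and the Cauchy–Schwarz inequality, gives

$$B\le(2R+1)^d\Big(\sum n_z^4\Big)^{1/4}+o(1/L)\Big(\sum n_z^2\Big)^{1/2}.$$

Hence $\mathbb EB=o(Ne^{L/2}/L)=o\{(nN)^{1/2}/L\}$.

If $t$ is a function of $Y_1,\dots,Y_k$, then by independence

$$\mathbb E\sum_{k<i\le k'}|g_t(Y_i)|\le(k'-k)\,\mathbb EB/k'.$$

By exchangeability the same bound holds if $t$ is a symmetric function of $Y_1,\dots,Y_{k'}$. Take $t$ to be an arbitrarily near maximizer for $S^{(k)}$ in the first case, and for $S^{(k')}$ in the second. This gives $\mathbb E|S^{(k')}-S^{(k)}|=o(N^{1/2}/L)$. ∎

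For a function $g$ with $|g|\le G_z$ for some $z$, define

$$A_g(\lambda)=\log\mathbb Ee^{\lambda W(g)}=\mu(e^{\lambda g}-1-\lambda g),\qquad J_g(\lambda)=\lambda A_g'(\lambda)-A_g(\lambda),$$

$$u(g)=\inf_{\lambda>0}\{L+A_g(\lambda)\}/\lambda .$$

**Lemma 4.** *(a) We have $0\le u(g)\le Cs$, and $\Pr\{W(g)>u(g)+\eta s\}\le e^{-(1+c\eta)L}$ for all $\eta>0$.*

*(b) Suppose $\theta\asymp(L/N)^{1/2}$ and $J_g(\theta)\sim L$. Then $\mu(g^2)\asymp\mu(g^4)\asymp N$ and*

$$u(g)=\{L+A_g(\theta)\}/\theta+o(s)\asymp s .$$

*For each small $\eta>0$, eventually $\Pr\{W(g)>u(g)-\eta s\}\ge e^{-(1-c\eta)L}$.*

*(c) Under (2), $u(g)=\{2L\mu(g^2)\}^{1/2}+o(s)$ uniformly in $g$.*

*Proof.* (a) The choice $\lambda=(L/N)^{1/2}$ bounds $u(g)$. Since $A_g\ge0$, Markov's inequality gives $\Pr\{W(g)>ru(g)\}\le e^{-rL}$ for $r\ge1$.

(b) For bounded $\lambda$ we have $A_g''(\lambda)\asymp\mu(g^2)$, and always $J_g'(\lambda)=\lambda A_g''(\lambda)$. Hence $\mu(g^2)\asymp N$. By (i), at least half of $\mu(g^2)$ comes from a bounded number of cells, so the Cauchy–Schwarz inequality gives $\mu(g^4)\asymp N$.

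The infimum defining $u(g)$ is attained at the root $\lambda^*\sim\theta$ of $J_g=L$, and equals $A_g'(\lambda^*)=A_g'(\theta)+o(s)$. This proves the displayed formula.

Finally, tilt the law of $W(g)$ with parameter $\lambda=(1-\epsilon)\theta$. The tilted mean is $A_g'(\lambda)\ge u(g)-C\epsilon s$, and the tilted variance is $O(N)$. By Chebyshev's inequality under the tilted law,

$$\Pr\{|W(g)-A_g'(\lambda)|\le CN^{1/2}\}\ge\tfrac12\exp\{-J_g(\lambda)-CL^{1/2}\}\ge e^{-(1-c\epsilon)L}.$$

(c) Along a subsequence, either $\mu(g^2)\asymp N$ or $\mu(g^2)=o(N)$. In the first case apply (b) with $\theta=\{2L/\mu(g^2)\}^{1/2}$. In the second, taking $\lambda$ to be a large multiple of $(L/N)^{1/2}$ shows that $u(g)=o(s)$. ∎

Put $U_t=b_t+u(g_t)$ and $U=\sup_TU_t$. Call a sequence of indices $t=t_n$, possibly defined only along a subsequence, *extremal* if $U_t=U-o(s)$. The theorems will be deduced from the following result.

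**Proposition.** *Suppose (i) and (ii) hold, and that*

$$\sup_z\mathbb EV_z=o(s). \tag{9}$$

*Let $\theta=\theta_n\asymp(L/N)^{1/2}$, and assume the following.*

*(P1) For each $\epsilon>0$ there is $c_\epsilon>0$ such that, eventually, at least $c_\epsilon e^L$ cells carry an index with $U_t>U-\epsilon s$.*

*(P2) $J_{g_t}(\theta)\sim L$ along every extremal sequence.*

*(P3) Either $\theta\to0$, or else $\theta$ is constant and there are $M>0$ and a bounded non-lattice $\delta\in L^2$ such that, along every extremal sequence, $N^{-1}\mu\{(g_t)_\pm^r\}\to M\int\delta_\pm^r$ for all integers $r\ge3$.*

*If $m$ is a median of $S$, then $m=U+o(s)$ and $\theta(S-m)\xrightarrow{d}\Gamma$. The same is true of $S^{(n)}$ and its median.*

Condition (iii) implies (9). The proof takes the next three lemmas, in which the hypotheses of the Proposition are in force. Note that $\theta s\asymp L$ and $\theta N\asymp s$.

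Let $S_z$ be the supremum of $Z(t)$ over $z_t=z$; cells carrying no index are ignored. Let $\tilde S_z$ be its conditional expectation given the points in the cells within distance $R$ of $z$. Condition on those points and apply Lemma 2(b) to $LS_z$. By (6),

$$S_z-\tilde S_z=o(1/\theta)\quad\text{overwhelmingly}. \tag{10}$$

By (ii), the indices in each cell can be divided into $e^{o(L)}$ classes, in each of which the functions $g_t$ form a set of diameter $o(1)$ in $L^2$. Choose a representative in each class, written $\pi t$, so that $b_{\pi t}\ge b_t-1$ for all $t$. Then, overwhelmingly and uniformly over the indices in a cell,

$$Z(t)\le Z(\pi t)+o(s),\qquad(\mu+\Pi)\{(g_t-g_{\pi t})^2\}=o(N). \tag{11}$$

To see this, apply Lemma 2(a) to the functions $g_t-g_{\pi t}$ and to their squares. For both classes $\mathbb E\sup|W|\le C\,\mathbb EV_z=o(s)$. For the squares this follows by symmetrization and contraction, since the difference of two independent copies of $\Pi$ is a Poisson process with independent random signs.

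Call cell $z$ *heavy* if $\mu(G_z^2)>\rho N$, where $\rho$ is a small constant chosen below. By (5) there are $O(e^L)$ heavy cells.

**Lemma 5.** *We have $S=U+o_p(s)$. Moreover, for some sequence $\epsilon_n\to0$, with probability tending to one, $S=S_z$ for a heavy cell $z$ carrying an index with $U_t\ge U-\epsilon_ns$.*

*Proof.* By (P1) and (6) we can select $e^{L-o(L)}$ cells, at mutual distances exceeding $2R$, each carrying an index with $U_t=U-o(s)$ uniformly. The corresponding $\tilde S_z$ are independent. Fix a small $\eta>0$. By (P2), Lemma 4(b) and (10), each of them exceeds $U-2\eta s$ with probability at least $e^{-(1-c\eta)L}-e^{-2L}$. Using (10) again, $S\ge U-o_p(s)$.

There is $c_0>0$ such that eventually $b_t\le U-c_0s$ for all $t$. Otherwise some sequence would have $b_t\ge U-o(s)$. It would be extremal, and Lemma 4(b) would give $U_t>U$.

Put $y=c_0s/4$ and $v_z=\mu(G_z^2)$. If $z$ is not heavy, (8) and Bernoulli's inequality give

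$$\Pr(V_z>\mathbb EV_z+y)\le\frac{4v_z}{y^2}\Big(1+\frac{y}{\rho N}\Big)^{-y/4}\le\frac{4v_z}{y^2}\,e^{-2L},$$

provided $\rho$ is small enough. By (5) the sum of these bounds tends to zero. With probability tending to one, therefore, $S_z\le U-c_0s/2$ for every cell which is not heavy.

The heavy cells contain $e^{L+o(L)}$ representatives. By Lemma 4(a) and (11), with probability tending to one, $Z(t)\le U_{\pi t}+o(s)$ for all indices in heavy cells. Both assertions follow. ∎

Divide $\mathbb Z^d$ into cubical blocks $Q$ of side $R^2$. The *core* of $Q$ consists of its cells at distance greater than $R$ from its complement. By averaging over translates of the division, we can choose one for which the first heavy cell maximizing $S_z$ lies in a core with probability at least $1-2d/R$.

Let $T_Q$ be the set of indices in the heavy cells of the core of $Q$, and let $F_Q$ be the set of their representatives. Discard the blocks for which $T_Q$ is empty. There remain $O(e^L)$ blocks, and $|F_Q|\le e^{o(L)}$. Put

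$$\xi_Q=\theta\Big\{\sup_{T_Q}Z(t)-m\Big\},\qquad\Lambda_n(x)=\sum_Q\Pr(\xi_Q>x).$$

With probability tending to one, $\theta(S-m)=\max_Q\xi_Q$.

Choose $\eta=\eta_n\to0$ so slowly that $m-U$ and the error $o(s)$ in (11) are $o(\eta s)$, and that $\log(e+\max|F_Q|)=o(\eta^2L)$. Call $j\in F_Q$ *eligible* if $U_j\ge U-2\eta s$, and *high* if $Z(j)\ge U-\eta s$.

Every sequence of eligible indices is extremal, so Lemma 4(b) applies to them uniformly. Hence there is $\epsilon=\epsilon_n\to0$, with $\epsilon\ge\eta$, such that any $j$ which is both eligible and high satisfies

$$\theta W(g_j)\ge(1-\epsilon)L+A_{g_j}(\theta). \tag{12}$$

The next lemma says that, around a high index $j$, the points look like a sample from $e^{\theta g_j}\mu$. It also shows that a block contains at most one peak.

**Lemma 6.** *There are events $E_Q$, with $\sum_Q\Pr(E_Q^c)\to0$, on which the following hold uniformly. The bounds (11) hold for $t\in T_Q$. Every high $j\in F_Q$ is eligible and satisfies*

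$$\Pi\{(g_j)_\pm^r\}=\mu\{(g_j)_\pm^re^{\theta g_j}\}+o(s)\qquad(r=1,\dots,\lfloor L\rfloor). \tag{13}$$

*If $j\in F_Q$ and $t\in T_Q$, and both $j$ and $\pi t$ are high, then*

$$(\mu+\Pi)\{(g_t-g_j)^2\}=o(N). \tag{14}$$

*Proof.* For $j,k\in F_Q$ consider the test functions

$$\varphi=g_j-g_k,\qquad\varphi=(g_j-g_k)^2,\qquad\varphi=(g_j)_\pm^r\quad(1\le r\le L).$$

They satisfy $|\varphi|\le4$ and $\mu(\varphi^2)\le CN$. Let $E_Q$ be the event that (11) holds on $T_Q$, that $Z(j)\le U_j+\eta s$ on $F_Q$, and that

$$W(\psi)\le(1+\epsilon)L+\mu(e^\psi-1-\psi)$$

for all the functions $\psi=\theta(g_j\pm\epsilon^{1/2}\varphi)$. By Markov's inequality, each of the last inequalities fails with probability at most $e^{-(1+\epsilon)L}$. Their total number over all blocks is $O(Le^L\max|F_Q|^2)$. Together with Lemma 4(a) and the choice of $\eta$, this gives $\sum\Pr(E_Q^c)\to0$.

On $E_Q$ a high $j$ is eligible. Subtracting (12) from the inequality for $\psi$ and expanding the exponential gives

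$$\pm\epsilon^{1/2}\theta\,\{\Pi(\varphi)-\mu(\varphi e^{\theta g_j})\}\le2\epsilon L+C\epsilon\theta^2N .$$

Thus $\Pi(\varphi)=\mu(\varphi e^{\theta g_j})+O(\epsilon^{1/2}s)$ for each test function. This includes (13).

If $k$ is also high, use this relation for both $j$ and $k$, with $\varphi=\pm(g_j-g_k)$. It gives

$$\mu\{(g_j-g_k)(e^{\theta g_j}-e^{\theta g_k})\}=o(s),$$

and so $\mu\{(g_j-g_k)^2\}=o(s/\theta)=o(N)$. The test function $(g_j-g_k)^2$ then gives the same bound for $\Pi$. Take $k=\pi t$ and use (11) to obtain (14). ∎

For real $\tau$ define a random variable $\Delta_\tau$ as follows. In the first case of (P3), $\Delta_\tau=\tau$. In the second, put $\varphi=\tau\delta^3/(\theta\int\delta^4)$, and let $\Delta_\tau$ be compound Poisson with

$$\log\mathbb Ee^{\zeta\Delta_\tau}=\int\varphi_+(e^{\zeta\theta\delta}-1)+\int\varphi_-e^{\theta\delta}(e^{-\zeta\theta\delta}-1).$$

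**Lemma 7.** *Suppose that $\Lambda_n$ converges pointwise in $[0,\infty]$ along a subsequence, and let $\Lambda$ be the right-continuous version of the limit. Then, for all $x$ and $\tau$,*

$$\Lambda(x)\,\mathbb Ee^{\Delta_\tau}\ge\mathbb E\Lambda(x-\Delta_\tau). \tag{15}$$

*Proof.* For eligible $j$ put

$$\varphi_j=\tau g_j^3/\{\theta\mu(g_j^4)\}.$$

By Lemma 4(b) the coefficient of $g_j^3$ is $O(1/s)$. Obtain $\Pi^j$ from $\Pi$ by deleting each point $y$ independently with probability $\varphi_j(y)_-$, and adding an independent Poisson process with intensity $(\varphi_j)_+\mu$. Then $\Pi^j$ is Poisson with intensity $(1+\varphi_j)\mu$. Its law has density $e^{\ell_j}$ with respect to that of $\Pi$, where

$$\ell_j(\Pi)=\Pi\{\log(1+\varphi_j)\}-\mu(\varphi_j).$$

Introduce the weights

$$p_j(\Pi)=e^{\eta\theta Z(j)}\Big/\sum_{k\in F_Q}e^{\eta\theta Z(k)} .$$

Since they sum to one, changing the measure separately in each term gives

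$$\Pr(\xi_Q>x)\ge\sum_{j\text{ eligible}}\mathbb E\big[p_j(\Pi^j)\,e^{-\ell_j(\Pi^j)}\,1\{\xi_Q(\Pi^j)>x\}\big]. \tag{16}$$

Fix a real $y$, and condition on a realization of $\Pi$ in $E_Q\cap\{\xi_Q>y\}$. Choose $t\in T_Q$ with $\theta\{Z(t)-m\}>y$. For large $n$, (11) gives $Z(\pi t)\ge U-\eta s/2$. Hence $\pi t$ is high, and the indices which are not high have total weight at most $|F_Q|e^{-c\eta^2L}=o(1)$.

Let $j$ be high. We estimate the three factors in (16) in conditional probability. All the estimates are uniform in $Q$, $j$ and the realization.

*The weight.* By (13), $\Pi(g_j^2)=O(N)$. The expected number of points added or deleted is therefore $O(N/s)=O(1/\theta)$. Each such point changes every $Z(k)$ by at most one. Since $\eta\to0$,

$$p_j(\Pi^j)=p_j(\Pi)\{1+o_p(1)\}.$$

*The likelihood ratio.* The same points change $\ell_j$ by $O_p\{1/(\theta s)\}=o_p(1)$. Also $\Pi(\varphi_j^2)=O(N/s^2)=o(1)$. By (13) with $r=3$,

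$$\ell_j(\Pi^j)=W(\varphi_j)+o_p(1)=\mu\{\varphi_j(e^{\theta g_j}-1)\}+o_p(1). \tag{17}$$

*The height.* Put $\Delta=\theta(\Pi^j-\Pi)(g_j)$. By (14) and the Cauchy–Schwarz inequality, the conditional expectation of $\theta|(\Pi^j-\Pi)(g_t-g_j)|$ is at most

$$\theta(\mu+\Pi)(|\varphi_j|\,|g_t-g_j|)=o(\theta N/s)=o(1).$$

Evaluating the perturbed process at the single index $t$, we obtain

$$\xi_Q(\Pi^j)\ge y+\Delta-o_p(1).$$

For fixed real $\zeta$, the logarithm of the conditional expectation of $e^{\zeta\Delta}$ is

$$\mu\{(\varphi_j)_+(e^{\zeta\theta g_j}-1)\}+\Pi\big[\log\{1+(\varphi_j)_-(e^{-\zeta\theta g_j}-1)\}\big].$$

The logarithm in the second term can be linearized, with error $O\{\Pi(\varphi_j^2)\}=o(1)$. Expand the exponential in powers of $g_j$ and apply (13). The powers above $L$ contribute $o(1)$, because $(\mu+\Pi)(g_j^2)=O(N)$. The expression becomes

$$\mu\{(\varphi_j)_+(e^{\zeta\theta g_j}-1)\}+\mu\{(\varphi_j)_-e^{\theta g_j}(e^{-\zeta\theta g_j}-1)\}+o(1). \tag{18}$$

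If $\theta\to0$, this is $\zeta\theta\mu(\varphi_jg_j)+o(1)=\zeta\tau+o(1)$. In the second case of (P3), expansion in powers shows that it tends to $\log\mathbb Ee^{\zeta\Delta_\tau}$. In both cases $\Delta$ converges in law to $\Delta_\tau$. At $\zeta=1$ the main terms of (17) and (18) coincide, so $e^{\ell_j(\Pi^j)}\to\mathbb Ee^{\Delta_\tau}$ in probability.

Combine the three estimates and sum over the high $j$. On $E_Q\cap\{\xi_Q>y\}$, the conditional expectation of the sum in (16) is at least $\chi(y)-o(1)$, where

$$\chi(y)=\Pr(x-\Delta_\tau<y)/\mathbb Ee^{\Delta_\tau}.$$

As the sum is non-negative and $y$ is fixed, this lower bound may be written $\{1-o(1)\}\chi(y)$.

Apply the bound at finitely many levels $y_1<\dots<y_k$, and sum over $Q$. With $\chi(y_0)$ read as zero,

$$\Lambda_n(x)\ge\{1-o(1)\}\sum_{i=1}^k\{\chi(y_i)-\chi(y_{i-1})\}\Lambda_n(y_i)-o(1).$$

The coefficients are non-negative, so we may pass to the limit in $n$ even if some limits are infinite. Next let the levels become dense in the line and use Fatou's lemma. Finally, take limits from the right in $x$ by monotone convergence. The result is (15). ∎

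*Proof of the Proposition.* Lemma 5 gives $m=U+o(s)$. By Helly's theorem, every subsequence has a further subsequence to which Lemma 7 applies. We claim that $H(x)=e^x\Lambda(x)$ is a constant in $[0,\infty]$.

If $\theta\to0$, then (15) says that $H(x)\ge H(x-\tau)$ for all $x$ and $\tau$, which proves the claim.

In the other case, (15) says that $H\ge H*P_\tau$, where $P_\tau$ is the law of $\Delta_\tau$ reweighted by $e^{\Delta_\tau}/\mathbb Ee^{\Delta_\tau}$. Since $\Delta_1\ge0\ge\Delta_{-1}$ and neither is degenerate, some mixture $P$ of $P_1$ and $P_{-1}$ has mean zero. It is non-lattice because $\delta$ is. By the theorem of Chung and Fuchs [7], a non-lattice random walk with mean zero visits every open interval infinitely often.

Let $H_1$ be the convolution of $\min(H,K)$, for finite $K$, with a continuous probability density of compact support. Then $H_1$ is bounded and continuous, and $H_1\ge H_1*P$. Along the walk whose steps are the negatives of independent variables with law $P$, it is a bounded supermartingale and so converges. Hence $H_1$ is constant. Since $K$ and the density are arbitrary and $H$ is right-continuous, the claim follows.

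Define $\tilde\xi_Q$ in the same way as $\xi_Q$, with each $S_z$ replaced by $\tilde S_z$. These variables depend on disjoint parts of $\Pi$, and are therefore independent. By (10),

$$\sum_Q\Pr(|\xi_Q-\tilde\xi_Q|>r)\to0\qquad\text{for every }r>0.$$

On $E_Q\cap\{\xi_Q>x\}$ some eligible $j$ satisfies (12). Markov's inequality thus gives

$$\Pr(\xi_Q>x)\le\Pr(E_Q^c)+|F_Q|e^{-(1-\epsilon)L}\to0,$$

uniformly in $Q$. It follows that, along the subsequence,

$$\lim\Pr\{\theta(S-m)\le x\}=\lim\prod_Q\{1-\Pr(\tilde\xi_Q>x)\}=\exp(-He^{-x}).$$

Because $m$ is a median, $H=\log2$. The limit does not depend on the subsequence, so $\theta(S-m)\xrightarrow{d}\Gamma$.

Lemma 3 transfers the result to $S^{(n)}$. The two medians differ by $o(1/\theta)$, since the limiting distribution function is continuous and strictly increasing. ∎

*Proof of Theorem A.* We first show that, for each $\epsilon>0$, eventually at least $c_\epsilon e^L$ cells satisfy

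$$\int G_z(y)^2\{M-f(hy)\}\,dy<\epsilon. \tag{19}$$

Let $z$ be the cell containing $x/h$. Put $\bar G(v)=\sup_{|v'-v|\le1}G_0(v')$, which is square integrable. Then

$$\int G_z(y)^2|f(hy)-f(x)|\,dy\le\int\bar G(v)^2|f(x+hv)-f(x)|\,dv .$$

The right side tends to zero in $L^1(dx)$. For every $\epsilon'>0$ the set $\{f>M-\epsilon'\}$ has positive measure. Each cell corresponds to a set of $x$ of measure $e^{-L}$, so the assertion follows.

Now let the $g_t$ be all the functions $\pm g(\cdot-z)$, and let $b_t=0$. Then $S^{(n)}=ND_n$ and $\mu(g_t^2)\le N\sigma^2$. Lemma 4(c) and (19) give $U\sim2^{1/2}\sigma s$, and they also give (P1). Along extremal sequences $\mu(g_t^2)\sim N\sigma^2$. Hence (P2) and (P3) hold with $\theta=(2L/N)^{1/2}/\sigma$.

The Proposition gives $m_n\sim\sigma(2L/N)^{1/2}$ and $\theta N(D_n-m_n)\xrightarrow{d}\Gamma$. Since $\theta Nm_n\sim2L$, both (3) and (4) follow. ∎

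*Proof of Theorem B.* Conditions (i) and (ii) hold, the second by continuity of translation in $L^2$. The preceding proof used (iii) only through (9). It is therefore enough to deduce (9) from (3).

We use a comparison principle. Suppose $\nu'\ge\nu/2$ on the supports of a class of functions. Then the expected supremum over the class of the centred Poisson process with intensity $\nu'$ is at least half that for $\nu$. Indeed, a process with intensity $\nu'$ is obtained by keeping each point with probability $\frac12$ and adding independent points, and Jensen's inequality applies.

Fix a small $\epsilon>0$. Call $z$ *good* if $f(hy)\ge(1-\epsilon)M$ on the support of $G_z$. The number of good cells is of exact order $e^L$. By (8), $V_z-\mathbb EV_z=O_p(N^{1/2})$ uniformly in $z$. By (3) and Lemma 3, $V_z\le S=O_p(s)$. Hence $\sup_z\mathbb EV_z=O(s)=o(N)$.

Divide $\mathcal G\cup(-\mathcal G)$ into $e^{o(L)}$ classes of diameter $o(1)$ in $L^2$, with representatives $g_j$. Let $O_{j,z}$ be the supremum of $W\{(g-g_j)(\cdot-z)\}$ over the $j$th class. By Lemma 2(a), $O_{j,z}-\mathbb EO_{j,z}=o(s)$ overwhelmingly.

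Suppose (9) fails, so that $\mathbb EV_{z'}\ge cs$ along a subsequence, for some $z'=z_n'$. By Bernstein's inequality, $\max_j|W\{g_j(\cdot-z')\}|=o_p(s)$. Consequently $\mathbb EO_{j,z'}\ge cs/2$ for some $j=j_n$. By the comparison principle, $\mathbb EO_{j,z}\ge cs/4$ at every good cell. With probability tending to one, then, $O_{j,z}\ge cs/5$ at all good cells.

The variables $W\{g_j(\cdot-z)\}$ are independent for a fixed positive proportion of the good cells. By Lemma 4(b) and (c), their maximum exceeds $(1-\epsilon)2^{1/2}\sigma s$ with probability tending to one. On these events

$$S\ge\{(1-\epsilon)2^{1/2}\sigma+c/5\}s.$$

For small $\epsilon$ this contradicts (3). ∎

*Proof of Theorem C.* We may suppose that $w\le1$. Take indices $t=(x,\pm)$ with $x\in I$, and put

$$g_t=\pm w(x)\,\delta(x/h-\cdot),\qquad b_t=\pm Nw(x)\{\mathbb Ef_n(x)-f(x)\}.$$

Then $S^{(n)}=ND_n'$, and $\mu(g_t^2)=N\{\sigma(x)^2+o(1)\}$ uniformly. By Lemma 4(c),

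$$U_t/s=2^{1/2}\sigma(x)\pm w(x)\beta(x)+o(1).$$

Continuity gives (P1). Along an extremal sequence $x$ approaches the set of maximizers, so that $\sigma(x)\to\sigma_*$. Thus (P2) and (P3) hold with $\theta=(2L/N)^{1/2}/\sigma_*$, and the Proposition applies. ∎

*Proof of Theorem D.* Use the same indices as for Theorem A, and put

$$\Psi(\lambda)=M\int(e^{\lambda\delta}-1-\lambda\delta).$$

The function $\lambda\Psi'(\lambda)-\Psi(\lambda)$ increases from $0$ to $\infty$ on $[0,\infty)$, and takes the value $1/\kappa$ at $\theta$. For an index with the plus sign, $A_{g_t}\le N\Psi$, and so

$$U_t\le\{L+A_{g_t}(\theta)\}/\theta\le\{L+N\Psi(\theta)\}/\theta=N\Psi'(\theta)+o(N). \tag{20}$$

For an index with the minus sign the bound is smaller by a fixed multiple of $N$, since $\Psi(-\theta)<\Psi(\theta)$.

Consider an index with the plus sign in a cell satisfying (19). On $[0,2\theta]$, the function $A_{g_t}/N$ and its derivative are within $C\epsilon$ of $\Psi$ and $\Psi'$. For small $\epsilon$ the root of $J_{g_t}=L$ therefore lies in $[\theta/2,2\theta]$, and eventually $U_t\ge N\{\Psi'(\theta)-C\epsilon\}$. This shows that $U\sim N\Psi'(\theta)$ and proves (P1).

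An extremal sequence eventually has the plus sign. By (20) it satisfies $A_{g_t}(\theta)=N\Psi(\theta)-o(N)$. Hence $\int g_t(y)^2\{M-f(hy)\}\,dy\to0$, which gives (P2) and (P3). The Proposition completes the proof. ∎

*Proof of Theorem E.* Use the notation of the proof of Theorem A. Let $f'$ be a non-random density, depending on $n$, with $\|f'-f\|_\infty=o(1/L)$. Denote the corresponding objects by $\mu',\Pi',W',S'$. The hypotheses of the Proposition hold for $\mu'$ with the same $\theta$. We construct a coupling for which $S'-S=o_p(1/\theta)$.

Write $\Pi=\Pi_0+\Pi_1$ and $\Pi'=\Pi_0+\Pi_2$. Here the $\Pi_i$ are independent Poisson processes with intensities $\mu\wedge\mu'$, $(\mu-\mu')_+$ and $(\mu'-\mu)_+$. Let $W_i$ be their centred versions, and let $q$ be the density of $(\mu-\mu')_+$ with respect to $\mu$.

There are $O(e^L)$ cells with $f(hz)\ge3M/4$. By Lemma 5 and uniform continuity, we can choose an index $t$ in one of them, as a function of $\Pi$, so that $Z(t)\ge S-1$ with probability tending to one. Now

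$$S'\ge Z(t)-W_1(g_t)+W_2(g_t).$$

Given $\Pi$, the last term has mean zero and variance $o(N/L)$. The term $W_1(g_t)$ has conditional mean $W(qg_t)$ and conditional variance at most $\Pi(qG_{z_t}^2)$.

Let $z$ be one of the cells in question. Since $hR\to0$, both densities exceed $M/2$ on the part of space corresponding to the cells within distance $R$ of $z$. On those cells $q=o(1/L)$. By (6), the function $qG_z$ has supremum $o(1/L)$, and $\mu(q^2G_z^2)=o(N/L^2)$.

Apply Lemma 2(b), after multiplication by $L$, to the two variables

$$\sup_{g\in\mathcal G}|W\{q\,g(\cdot-z)\}|\qquad\text{and}\qquad\Pi(qG_z^2).$$

Each differs from its mean by $o(1/\theta)$ overwhelmingly. By Jensen's inequality and (iii), the first mean is at most

$$\mathbb E\sup_{\mathcal G}|W_1\{g(\cdot-z)\}|\le C\{1+o(N/L)\}^{1/2}=o(1/\theta).$$

The second mean is $o(N/L)=o(\theta^{-2})$. Hence $S'\ge S-o_p(1/\theta)$. Interchanging the two densities gives the reverse inequality.

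By Lemma 3 and Theorem A, the $(1-\alpha)$-quantile of $D_n$ under $f'$ is therefore

$$m_n+\{x_\alpha+o(1)\}/(\theta N),\qquad\text{where }\Pr(\Gamma\le x_\alpha)=1-\alpha.$$

Every subsequence has a further subsequence along which $L\|\tilde f_n-f\|_\infty\to0$ almost surely. It follows that $\theta N(q_n-m_n)\xrightarrow{p}x_\alpha$, and Theorem A gives $\Pr(D_n\le q_n)\to1-\alpha$. ∎

For the histogram mentioned in the Notes, summing the fourth central moments of the cell counts bounds the random error by $O_p(n^{-1/8})$. The bias is $o(1/\log n)$, and eventually $L\le\log n$. That histogram therefore satisfies the hypothesis of Theorem E.
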